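# Approximate Policy Evaluation with Nonnegative Rewards in Logarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

A policy for a controlled stochastic system can be evaluated by linear algebra. For short or infinite horizons, the fastest known parallel algorithms for this take time $O(\log^2 N/\log\log N)$ on inputs of length $N$. If the rewards are nonnegative, deciding whether the performance is positive is only a reachability problem, and takes time $O(\log N)$. We show that estimating the performance can be done within the same bound. For an explicitly given Markov decision process with nonnegative rewards and a stationary policy, the performance can be approximated within a factor $1\pm\varepsilon$, with $1/\varepsilon$ given in unary, by logspace-uniform circuits of polynomial size, unbounded fan-in and depth $O(\log N)$. The horizon may be written in binary or be infinite. Probabilities may be exponentially small, and nothing is assumed about mixing. It follows that bounded-error probabilistic logarithmic space, with no bound on the running time, is contained in $\mathrm{AC}^1$. The same depth suffices to approximate every #L function, stationary distributions, and the number of spanning trees of a graph.

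Categories and Subject Descriptors: F.1.2 [**Computation by Abstract Devices**]: Modes of Computation—*Parallelism; Probabilistic computation*; F.1.3 [**Computation by Abstract Devices**]: Complexity Measures and Classes; G.3 [**Probability and Statistics**]: *Markov processes*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Policy evaluation, approximate counting, NL, PL, $\mathrm{AC}^1$

## 1. INTRODUCTION

An engineer seldom needs the twentieth digit of a failure probability. She does need the first digit, however small the probability is, and she may need it for a system that will run for a very long time. Simulation will not supply it, since the failure may never be observed. Exact calculation supplies far more than she asked for. This paper considers the complexity of computing the leading digits alone.

*Markov Decision Processes.* In a Markov decision process (MDP), a controller repeatedly observes a system and chooses an action. Each action earns a reward and moves the system to a random next state. A *policy* prescribes the actions, and its *performance* is the expected sum of the rewards. We assume that the process is given by tables and that the policy is given too. Then it does not matter whether the state is fully or only partially observed.

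*Rewards.* Mundhenk, Goldsmith, Lusena, and Allender [2000] asked whether a given policy has positive performance over a short horizon. They showed that this question is complete for PL, probabilistic logarithmic space. When the rewards are nonnegative it is complete for NL, because nothing can cancel.

The second result says nothing about how large the performance is. Computing the exact value remains PL-hard with nonnegative rewards. So it is natural to ask whether the absence of cancellation makes the value easier to estimate. For polynomial-time counting classes, Stockmeyer [1985] showed that approximate counting needs no counting oracle. We prove a statement of this kind for evaluation problems in logarithmic space.

*Horizon.* Over a short horizon, the performance is an entry of a product of nonnegative matrices. Over a long horizon there is a further difficulty. The process may be trapped in a set of states for an exponentially long time, and such traps may be nested. Repeated squaring then takes polynomially many rounds. Determinants avoid this delay, but they bring cancellation back.

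*Results overview.* We measure parallel time by the depth of polynomial-size circuits with unbounded fan-in AND and OR gates. Our main result (Theorems 5.6 and 5.8) is that, for nonnegative rewards and a stationary policy, depth $O(\log N)$ suffices for relative error $1/\mathrm{poly}(N)$ at every horizon. This matches the best known bound for reachability, which is a special case. Figure 1 gives the context.

| Question (nonnegative rewards) | Short horizon | Binary or infinite horizon |
|---|---|---|
| Is the performance positive? | NL-complete | NL-complete |
| Find it with relative error $1/\mathrm{poly}(N)$ | **$\mathrm{AC}^1$** (Theorem 4.3) | **$\mathrm{AC}^1$** (Theorems 5.6, 5.8) |
| Find it exactly | PL-hard | PL-hard |

Fig. 1. Evaluating a stationary policy. The middle row is proved here.

The proof has two parts. In the first, we pipeline arithmetic. A long sum takes depth about $\log N/\log\log N$ to compute accurately, but it can pass its leading digits to the next operation while the later digits are still being computed.

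In the second part, we remove states from the process in $O(\log N)$ phases. A phase cannot afford to wait for the long paths that lead out of a large trap. We show that most states have no such paths. The others are postponed, and the delay is charged to states that have already been removed.

Section 2 gives definitions and Section 3 reviews earlier work. Sections 4 and 5 treat short and long horizons. Section 6 gives consequences for other problems, and explains the restrictions in our theorems.

## 2. DEFINITIONS AND PRELIMINARIES

### 2.1 Complexity Classes

All circuits are logspace-uniform, have size polynomial in the input length $N$, and have unbounded fan-in AND and OR gates as well as NOT gates. Depth $O(1)$ gives the class $\mathrm{AC}^0$, and depth $O(\log N)$ gives $\mathrm{AC}^1$. We use the same names for functions. Depth $O(\log N)$ corresponds to time $O(\log N)$ on a concurrent-write parallel machine with polynomially many processors [Stockmeyer and Vishkin 1984]. Allowing majority gates gives $\mathrm{TC}^0$ and $\mathrm{TC}^1$.

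A #L function counts the accepting paths of a nondeterministic polynomial-time logspace machine. The class $\mathrm{BP}_\infty\mathrm{L}$ consists of the sets $A$ for which a probabilistic logspace machine, with no time bound, accepts members of $A$ with probability at least $2/3$ and nonmembers with probability at most $1/3$. Imposing a polynomial time bound gives BPL. It is known that

$$\mathrm{NL}\cup\mathrm{BPL}\subseteq \mathrm{BP}_\infty\mathrm{L}\subseteq\mathrm{PL}\subseteq\mathrm{TC}^1 \qquad\text{and}\qquad \mathrm{NL}\subseteq\mathrm{AC}^1\subseteq\mathrm{TC}^1 .$$

We use the following standard facts [Vollmer 1999].

- A logspace-computable function of $O(\log N)$ bits is computed in constant depth by table lookup.
- Maxima of polynomially many integers, and sums of $O(\log N)$ integers of $O(\log N)$ bits, are in $\mathrm{AC}^0$.
- The number of ones among $r\le\mathrm{poly}(N)$ bits is computed in depth $O(\log r)$.
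- Directed reachability is in $\mathrm{AC}^1$.

We also use two deeper results. Iterated sums, iterated products and quotients of integers are in uniform $\mathrm{TC}^0$, and hence in $\mathrm{AC}^1$ [Hesse et al. 2002]. There are $\mathrm{AC}^0$ circuits for *approximate majority*, which output 1 if at least $2/3$ of their inputs are 1, and output 0 if at most $1/3$ are [Ajtai 1993].

Pairwise independent hash functions are taken from the usual polynomial-size family of affine maps over a field of characteristic 2.

### 2.2 Processes, Policies and Performances

A process has finite sets of states, actions and observations, an initial state $s_0$, and tables of transition probabilities, observations and rewards. Probabilities and rewards are rationals written in binary. The transition probabilities for a state and an action sum to at most 1, and with the remaining probability the process stops.

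A *stationary policy* maps observations to actions. It determines a substochastic matrix $P$ and a reward vector $r$. For a horizon $H\in\mathbf N\cup\{\infty\}$ and a rational discount $\gamma\in(0,1]$, its performance is

$$\sum_{j<H}\gamma^j(P^jr)(s_0).$$

The horizon is *short* if it is written in unary. For short horizons we also allow *time-dependent* policies, given by one table for each step.

### 2.3 Representations and Computational Questions

To *approximate* a quantity $x\ge0$ is to output, given $1/\varepsilon$ in unary as part of the input, a number $\tilde x$ with $|\tilde x-x|\le\varepsilon x$. In particular, zero must be reported as zero. An infinite performance must be reported as infinite. By padding, we may assume that the circuit for length $N$ handles a fixed number of states and a fixed $\varepsilon=1/\mathrm{poly}(N)$.

Inside our circuits, a *number* is a floating-point number whose mantissa and exponent have $O(\log N)$ bits. A single arithmetic operation with rounding is then a table lookup. Every nonzero quantity that we estimate lies between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$. We take the range of exponents wide enough that underflow contributes less than our allowance for rounding. The input is converted to this format once, in depth $O(\log N)$.

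## 3. SKETCH OF PREVIOUS COMPLEXITY RESULTS

Csanky [1976] showed that linear systems can be solved in parallel time $O(\log^2N)$. Probabilistic space-bounded machines were introduced by Gill [1977], and were placed within that time bound by Borodin, Cook, and Pippenger [1983]. Jung [1985] showed that a polynomial time bound does not restrict PL. Saks [1996] surveys these classes, including $\mathrm{BP}_\infty\mathrm{L}$, and Le Gall, Nishimura, and Yakaryılmaz [2021] consider their relation to postselection.

Replacing the majority gates of a $\mathrm{TC}^1$ circuit gives depth $O(\log^2N/\log\log N)$. We know of no better earlier bound for $\mathrm{BP}_\infty\mathrm{L}$, or for approximating #L functions.

The closest result is that of Cheng and Wang [2024], who proved $\mathrm{BPL}\subseteq\mathrm{AC}^1$ by an iteration that gradually improves the precision of a matrix power. Their theorem gives inverse-polynomial *additive* error for walks of *polynomial* length. It does not estimate exponentially small probabilities, and it does not handle exponentially long walks. They also give low-depth circuits for counting with relative error. Lemma 4.1 is a version of that tool, which we prove for completeness.

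Several other ideas are borrowed.

- Passing on leading digits first is the principle of on-line arithmetic [Trivedi and Ercegovac 1977].
- Removing states without subtraction is due to Grassmann, Taksar, and Heyman [1985].
- Removing many weakly interacting states at once is used in Laplacian solvers, for instance by Cohen et al. [2018].
- We split paths at a weighted midpoint, as Valiant, Skyum, Berkowitz, and Rackoff [1983] do.
- Our potential function resembles the one that Shiloach and Vishkin [1982] use for undirected connectivity.

The passage from a binary horizon to an infinite one uses a randomized deadline, as in Carr [1998]. It needs a bound on the growth of the performance with the horizon. Related bounds are due to Yao [2002] and to Li, Wang, and Yang [2021].

## 4. SHORT TERM HORIZON

A bank that adds up the accounts of its branches can announce the total to the nearest million before the last cent has been reconciled. In this section, every arithmetic operation behaves in this way.

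### 4.1 Approximate Sums

**Lemma 4.1.** *For $1\le p\le O(\log N)$, the sum of polynomially many nonnegative numbers can be computed with relative error $2^{-p}$ in depth $O(p)$.*

*Proof.* Suppose there are $M$ numbers, not all zero. Put $\eta=2^{-p-3}$, $R=6/\eta^2$ and $U=\max(2R,M/\eta)$. Scale the numbers by a power of two so that the largest lies in $[U,2U)$, and round them down to integers. This changes the sum by at most an $\eta$ fraction. Write the integers in unary. It remains to estimate the number $c\ge2R$ of ones in a string of polynomial length.

First, we can test in depth $O(p)$ whether a string has at least $r$ ones, for any integer $r\le2R$. Hash its positions into $\Theta(R^2)$ buckets, and count the buckets that contain a one. If there are $r$ ones, then some hash function separates them. So we take the OR, over all hash functions, of the test that at least $r$ buckets are occupied.

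Now fix an integer $\theta\ge R$ that is at most the length of the string. Choose $j$ with $R\le\theta2^{-j}<2R$. Sample the positions pairwise independently at rate $2^{-j}$, and test whether the sample has at least $\theta2^{-j}$ ones. The variance of this count is at most its mean. By Chebyshev's inequality, at least $2/3$ of the samples pass if $c\ge(1+\eta)\theta$, and at most $1/3$ pass if $c\le(1-\eta)\theta$.

Apply approximate majority to these tests. The largest accepted $\theta$ is within $3\eta c$ of $c$. Undo the scaling. □

### 4.2 Trackers

We group the layers of a circuit into *ticks* $0,1,\dots,k^*$, where $k^*=O(\log N)$. Each tick consists of a constant number of layers, and that constant is chosen last. Mantissas have at least $4k^*+10$ bits.

A *tracker* for a real quantity $x\ge0$, with *lag* $L\ge1$, outputs by the end of each tick $k$ a number $x^{(k)}\ge0$ such that

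$$|x^{(k)}-x|\le L2^{-k}x .$$

So a tracker becomes informative at tick $\log_2L$, and then gains one bit per tick. Our bounds on lags will depend only on the position of the tracker in the circuit. Inputs have lag 1. If the outputs of a tracker are replaced by 0 up to tick $k_0$, its lag is at most $\max(L,2^{k_0})$.

**Lemma 4.2.**

(a) *From trackers with lag $L$ for $x$ and $y$, we obtain trackers with lag $8L$ for $xy$ and, if $x>0$, for $1/x$.*

(b) *Let $x=\sum_ix_i$ with all $x_i\ge0$, and let $L\ge1$. Suppose that nonnegative numbers $x_i^{(k)}$ are available at tick $k$, that they are identically zero outside a fixed set of polynomially many indices $i$, and that*

$$\sum_i|x_i^{(k)}-x_i|\le L2^{-k}x\qquad\text{for all }k\le k^*.$$

*Then we obtain a tracker for $x$ with lag $8L$. In particular, this applies to a sum of polynomially many quantities tracked with lag $L$.*

*Proof.* (a) Output 0 while $2^k<4L$. Afterwards, apply the operation to the outputs of tick $k-1$. Their relative errors are at most $\delta=2L2^{-k}\le1/2$. The result has relative error at most $3\delta$ before rounding, and at most $4\delta$ after rounding.

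(b) Put $x_i^{(-1)}=0$. Let $D_j^+$ and $D_j^-$ be the sums, over $i$, of the positive and negative parts of $x_i^{(j)}-x_i^{(j-1)}$. By the hypothesis,

$$D_j^++D_j^-\le3L2^{-j}x .$$

For each pair $j<k$, start a computation at the end of tick $j$ that estimates $D_j^+$ and $D_j^-$ with relative error $4^{-(k-j)}$. By Lemma 4.1 it has depth $O(k-j)$, so it can finish within tick $k$.

In tick $k$, add the resulting estimates of $D_j^+-D_j^-$ for all $j<k$. There are only $O(\log N)$ terms. After aligning them to the largest exponent, we can add them in constant depth with rounding error at most $L2^{-k}x$. Replace a negative result by 0.

The exact differences add up to $\sum_ix_i^{(k-1)}$. For $k\geq 1$, the total error is therefore at most

$$2L2^{-k}x+\sum_{j<k}3L2^{-j}4^{-(k-j)}x+L2^{-k}x\le6L2^{-k}x .$$

At tick 0, output 0. □

Part (b) allows individual terms to arrive late, provided they are small. This will be essential in Section 5.

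### 4.3 Policy Evaluation

**Theorem 4.3.** *For nonnegative rewards and a short horizon, the performance of a stationary or time-dependent policy can be approximated in $\mathrm{AC}^1$.*

*Proof.* Add one coordinate to accumulate the reward. The performance is then an entry of a product of $H$ nonnegative matrices. Multiply them along a balanced binary tree. By Lemma 4.2, each level multiplies the lag by at most 64, so the final lag is polynomial in $N$. After $O(\log N)$ ticks the relative error is at most $\varepsilon$. □

## 5. LONG TERM HORIZON

Consider a machine that is repaired very quickly whenever one of its parts fails. It returns to perfect condition a huge number of times before enough parts fail together to stop it. If those returns are ignored, the path to a breakdown may be short. In this section we arrange to ignore returns in an order that keeps the remaining paths short.

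Until Section 5.5, we consider a Markov chain $P$ with $n$ transient states and two absorbing states $\top$ and $\bot$. An absorbing state is reachable from every state. Our aim is to approximate the probability of absorption at $\top$.

### 5.1 Removing States

A *schedule* is a sequence $F_0,F_1,\dots$ of disjoint sets of transient states. States in $F_t$ have *rank* $t$. At time $t$, the states in $F_0\cup\dots\cup F_{t-1}$ are *removed*. The set of all other states, including $\top$ and $\bot$, is $K_t$.

A *$t$-run* is a trajectory $z_0,z_1,\dots,z_\sigma$ from a transient state, stopped at the first time $\sigma\ge1$ with $z_\sigma\in K_t$. Its *interior* consists of the times $1,\dots,\sigma-1$. Let $A_t(a,b)$ be the probability that a $t$-run from $a$ ends at $b$.

A $t$-run from a transient state $u\in K_t$ *escapes* if it does not end at $u$. This has probability

$$e_t(u)=\sum_{b\in K_t\setminus\{u\}}A_t(u,b).$$

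Since a simple path leads from $u$ to absorption, $e_t(u)\ge2^{-\mathrm{poly}(N)}$.

Cut a $(t+1)$-run at its visits to $K_t$. We get an *opening piece*, followed by pieces that start in $F_t$. Each piece is a $t$-run. A piece other than the opening piece is a *hop* if it escapes, and is *idle* otherwise.

We now define the size of a run. An interior time $s$ is *erased* if there are times $1\le s_1\le s<s_2<\sigma$ such that $z_{s_1}=z_{s_2}$ and all states strictly between $s_1$ and $s_2$ have smaller rank than $z_{s_1}$. Otherwise $s$ *survives*. Put $\Lambda=128$, and define

$$\mathrm{size}=\sum_{s\text{ survives}}\Lambda^{\mathrm{rank}(z_s)} .$$

In a $(t+1)$-run, the erasing intervals of rank $t$ are exactly the idle pieces. Every other erasing interval lies in the interior of one piece. Hence

$$\mathrm{size}=\mathrm{size}(\text{opening piece})+\sum_{\text{hops}}\bigl(\Lambda^t+\mathrm{size}(\text{hop})\bigr).\tag{1}$$

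The *mass* at time $t$ of a set $B$ of removed states is

$$m_t(B)=\sum_{v\in B}16^{-(t-\mathrm{rank}(v))}.$$

A transient state $u\in K_t$ is *ready* at time $t$ if there is a set $B$ of removed states such that $m_t(B)\le1$, and $A_t(v,u)\le3/4$ for every removed $v\notin B$. Informally, the trap around $u$ has small mass.

A schedule is *admissible* if, for each of its sets $F_t$ and each $u\in F_t$, the state $u$ is ready at time $t$ and

$$\sum_{b\in F_t\setminus\{u\}}A_t(u,b)\le\tfrac34\,e_t(u).\tag{2}$$

Let $J$ be the number of hops of a $(t+1)$-run under an admissible schedule. By (2), $\Pr[J\ge k]\le(3/4)^{k-1}$, even when the opening piece is given. Therefore

$$\mathrm E\,e^{\mu J}\le\frac1{4e^{-\mu}-3}\le e^{6\mu}\qquad\text{for }0\le\mu\le\tfrac18.\tag{3}$$

### 5.2 The Size of a Run

Throughout this subsection, $F_0,\dots,F_{t-1}$ is admissible. We need bounds that remain true when we condition on the end of a run, however unlikely that end may be. Let $\mathrm{size}_B$ be the contribution to the size from surviving visits to $B$.

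**Lemma 5.1.** *Let $B$ be a set of removed states with $m_t(B)\le1$. For a $t$-run from any state $a$, and any $b$ with $A_t(a,b)>0$,*

$$\mathrm E\bigl[\exp(\mathrm{size}_B/\Lambda^t)\mid\text{the run ends at }b\bigr]\le e .$$

*Proof.* Fix a state $v$ of rank $i<t$, and let $\nu_v$ be the number of surviving visits to $v$. We claim the following for $i<j\le t$. If a $j$-run is conditioned on its start, on its end, and on visiting $v$ in its interior, then

$$\mathrm E\,e^{\lambda\nu_v}\le\exp(8^{j-i}\lambda)\qquad\text{for }0\le8^{j-i}\lambda\le1.\tag{4}$$

Consider a $(j+1)$-run conditioned in this way, where $i\le j<t$. If $j=i$, let $M$ count the hops that start at $v$. If $j>i$, let $M$ count the hops and the opening piece that have $v$ in their interior.

Cut the run at its first and last interior visits to $v$. The probability of the run is the product of the probabilities of the three parts, and the conditioning places no restriction on the middle part. So the middle part is distributed like an unconditioned $(j+1)$-run from $v$, cut off at its last visit to $v$.

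With at most two exceptions, the pieces counted by $M$ start after the first visit and end no later than the last. They are therefore hops of that unconditioned run. Thus $M$ is stochastically dominated by $2+J$, and (3) gives

$$\mathrm E\,e^{\mu M}\le e^{8\mu}\qquad\text{for }0\le\mu\le\tfrac18 .$$

If $j=i$, then $\nu_v=M$, which proves the base case of (4).

If $j>i$, condition further on the endpoints of all pieces, and on which pieces visit $v$. The pieces are then independent conditioned $j$-runs. As in (1), $\nu_v$ is the sum of the corresponding counts for the $M$ pieces. By induction, the conditional expectation of $e^{\lambda\nu_v}$ is at most $\exp(8^{j-i}\lambda M)$. Taking $\mu=8^{j-i}\lambda$ proves (4) for $j+1$.

A run that misses $v$ has $\nu_v=0$. Hence $\xi_v=\nu_v/8^{t-\mathrm{rank}(v)}$ satisfies $\mathrm E[e^{\xi_v}\mid\text{the run ends at }b]\le e$. Since $\Lambda=16\cdot8$,

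$$\mathrm{size}_B/\Lambda^t=\sum_{v\in B}16^{-(t-\mathrm{rank}(v))}\,\xi_v .$$

The coefficients sum to at most 1, so the lemma follows by convexity of the exponential. □

**Lemma 5.2.**

(a) *A $t$-run from any state satisfies $\mathrm E\exp(\mathrm{size}/\Lambda^t)\le e$.*

(b) *A $t$-run from a state that is ready at time $t$ satisfies*

$$\mathrm E\bigl[\exp\bigl(\mathrm{size}/(2\Lambda^t)\bigr)\mid\text{the run escapes}\bigr]\le e^2 .$$

*Proof.* For $t=0$ all sizes are zero. We show that (a) at time $t$ implies (b) at time $t$. We then show that the two together imply (a) at time $t+1$, whenever $F_t$ is admissible.

*Proof of (b).* Let $u$ be ready, with set $B$, and let $\mathcal E$ be the event that the run from $u$ escapes. Let $\mathcal L$ be the event that the run visits a state outside $B$ in its interior. From the first such state, the run avoids ending at $u$ with probability at least $1/4$. So $\Pr[\mathcal L]\le4\Pr[\mathcal E]$.

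Put $D=\mathrm{size}-\mathrm{size}_B$. Outside $\mathcal L$ we have $D=0$. On $\mathcal L$, consider the suffix that begins at the first interior visit outside $B$. It is an unconditioned $t$-run from that state. Every interval that erases a time in the suffix also erases it in the whole run. Therefore $D$ is at most $\Lambda^{t-1}$ plus the size of the suffix. By (a),

$$\mathrm E\bigl[e^{D/\Lambda^t}\mathbf 1_{\mathcal E}\bigr]\le\Pr[\mathcal E]+e^{1+1/\Lambda}\Pr[\mathcal L]\le13\Pr[\mathcal E].$$

By Lemma 5.1 and the Cauchy–Schwarz inequality, the expectation in (b) is at most $\sqrt{13e}<e^2$.

*Proof of (a) at time $t+1$.* Condition on the opening piece. Let $D_1,\dots,D_J$ be the terms contributed by the hops in (1). Given the past, a hop is a $t$-run from a ready state, conditioned to escape. By (b), the conditional expectation of $\exp(D_i/(2\Lambda^t))$ is at most $e^{5/2}$.

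Put $\lambda=2/\Lambda^{t+1}$. By Jensen's inequality, the conditional expectation of $e^{\lambda D_i}$ is at most $e^{10/\Lambda}$. So the partial products of the factors $e^{\lambda D_i-10/\Lambda}$ form a nonnegative supermartingale, and

$$\mathrm E\exp\Bigl(\lambda\sum_{i\le J}D_i-10J/\Lambda\Bigr)\le1 .$$

Since $10/\Lambda<1/8$, the Cauchy–Schwarz inequality and (3) give

$$\mathrm E\exp\Bigl(\sum_{i\le J}D_i/\Lambda^{t+1}\Bigr)\le\bigl(\mathrm E\,e^{10J/\Lambda}\bigr)^{1/2}\le e^{30/\Lambda}.$$

By (a) at time $t$ and Jensen's inequality, the opening piece contributes a factor of at most $e^{1/\Lambda}$. Finally, $e^{31/\Lambda}\le e$. □

### 5.3 Choosing the States to Remove

Let $\bar A_t(a,b)$ be the probability that a $t$-run from $a$ ends at $b$ and has size at most $16\Lambda^t$. Let $n_t$ be the number of transient states in $K_t$. Let $W_t$ be the mass at time $t$ of all removed states.

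**Lemma 5.3.** *Suppose we are given an admissible schedule $F_0,\dots,F_{t-1}$, and estimates $\tilde A(a,b)$ of $\bar A_t(a,b)$ with relative error at most $1/100$, for all transient $a$ and all $b\in K_t$. Then in constant depth we can compute a set $F_t$ that keeps the schedule admissible and satisfies*

$$n_{t+1}+W_{t+1}\le\tfrac{241}{256}\,(n_t+W_t).$$

*Proof.* By Lemma 5.2 and Markov's inequality, the restriction on size discards probability less than $1/100$ from any $t$-run. For a ready state $u$, it discards less than $e_t(u)/100$ from the escaping runs. All sums below are estimated to small constant relative error by Lemma 4.1.

For each transient $u\in K_t$, let $B_u$ be the set of removed states $v$ with $\tilde A(v,u)\ge0.6$. If $v\in B_u$, then $A_t(v,u)>1/2$. So the sets $B_u$ are disjoint. If $v$ is removed and is not in $B_u$, then $A_t(v,u)\le3/4$.

Use a test that accepts $u$ when $m_t(B_u)\le1/2$, and rejects it when $m_t(B_u)>1$. Call the accepted states *candidates*. Every candidate is ready. Since the $B_u$ are disjoint, there are at least $n_t-2W_t$ candidates.

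For a candidate $u$ and a set $X$ of transient states in $K_t$, put

$$\rho(u,X)=\sum_{b\in X\setminus\{u\}}\tilde A(u,b)\Big/\sum_{b\in K_t\setminus\{u\}}\tilde A(u,b).$$

If $\rho(u,X)\le2/3$, then

$$\frac1{e_t(u)}\sum_{b\in X\setminus\{u\}}A_t(u,b)\le\frac{101}{99}\cdot\frac23+\frac1{100}<\frac34.\tag{5}$$

Use a second test that accepts when $\rho(u,X)\le1/2$, and rejects when $\rho(u,X)>2/3$. Let $G_X$ be the set of candidates in $X$ that pass it.

Sample $X$ pairwise independently at rate $1/4$. Given $u\in X$, the mean of $\rho(u,X)$ is at most $1/4$. So each candidate belongs to $G_X$ with probability at least $1/8$.

Try all samples in parallel. Take for $F_t$ a set $G_X$ whose size is at least half the maximum. By (5) it satisfies (2), and

$$|F_t|\ge(n_t-2W_t)/16 .$$

Now $n_{t+1}=n_t-|F_t|$ and $W_{t+1}=(W_t+|F_t|)/16$. Hence

$$n_{t+1}+W_{t+1}\le n_t+\frac{W_t}{16}-\frac{15}{256}(n_t-2W_t)=\frac{241}{256}n_t+\frac{46}{256}W_t,$$

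which proves the lemma. □

Put $T=\lceil17\ln(n+1)\rceil$. After $T$ applications of Lemma 5.3 we have $n_T+W_T<1$. At that point every transient state has been removed, and the total mass is less than 1.

### 5.4 The Circuit

For $b\in K_t$, let $A_t(a,b;d)$ be the probability that a $t$-run from $a$ ends at $b$ and has size $d$. We give recurrences for these quantities. To begin, $A_0(a,b;0)=P(a,b)$, and $A_0(a,b;d)=0$ for $d>0$.

Summing over the idle pieces that precede a hop from $u$ gives a factor $1/e_t(u)$. So define the weight of a hop by

$$h_t(u,b;d)=A_t(u,b;d-\Lambda^t)\,/\,e_t(u)\tag{6}$$

if $u\in F_t$, $b\ne u$ and $d\ge\Lambda^t$. In all other cases let it be zero.

Let $Y_t(u,b;d)$ be the total weight of all sequences of hops from $u$ to $b$ whose values of $d$ add up to $d$. Thus $Y_t(u,b;0)$ is 1 if $u=b$, and is 0 otherwise. For $d\ge1$, split a sequence at the first hop that takes its running total above $d/2$. This gives

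$$Y_t(u,b;d)=\sum_{x,x'}\ \sum_{\substack{d_1+d_2+d_3=d\\ d_1\le d/2,\ d_3<d/2}}Y_t(u,x;d_1)\,h_t(x,x';d_2)\,Y_t(x',b;d_3).\tag{7}$$

By (1),

$$A_{t+1}(a,b;d)=\sum_x\sum_{d'\le d}A_t(a,x;d')\,Y_t(x,b;d-d').\tag{8}$$

We use (8) as a definition when $b\notin K_{t+1}$. These extra entries are always multiplied by zero in the formulas for genuine entries. They spare the circuit from waiting to learn which entries are genuine.

The constants $\alpha$ and $\Gamma$ in the next lemma do not depend on the input. Put

$$\tau_t=\bigl\lceil\log_2\bigl(800\,\Gamma^t(17\Lambda^t)^\alpha\bigr)\bigr\rceil ,$$

and note that $\tau_T=O(\log N)$.

**Lemma 5.4.** *There are constants $\alpha$ and $\Gamma$ with the following property. Let $\tau_T+2\le k^*\le O(\log N)$, and let $d^*=(2k^*+8)\Lambda^T$. A polynomial-size circuit with $k^*$ ticks computes the schedule $F_0,\dots,F_{T-1}$ of Lemma 5.3, and tracks each $A_t(a,b;d)$, for $t\le T$ and $d\le d^*$, with lag*

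$$\Gamma^t(d+1)^\alpha .$$

*Proof.* Take $\alpha=22$, so that $(4/3)^\alpha\ge8^3$. We use induction on $t$, and the case $t=0$ is clear. The constants $c_1,c_2,c_3$ below depend only on $\alpha$ and $\Lambda$. In particular, they do not depend on $\Gamma$.

*The set $F_t$.* By Lemma 4.2(b), we track $\bar A_t(a,b)$ with lag $8\Gamma^t(17\Lambda^t)^\alpha$. At tick $\tau_t$ its relative error is at most $1/100$. The earlier sets of the schedule are known by then. So Lemma 5.3 gives $F_t$ at tick $\tau_t+1$.

*The escape probabilities.* For $u\in F_t$, we have

$$e_t(u)=\sum_{b\in K_t\setminus\{u\}}\sum_{d\ge0}A_t(u,b;d).$$

Apply Lemma 4.2(b) to this sum. Report every term as zero up to tick $\tau_t+1$, and always report zero for terms with $d>d^*$. From tick $\tau_t+2$ on, we know $F_t$ and $K_t$, and can select the correct terms.

A term with $d\le d^*$ then has lag at most

$$c_1\Gamma^t\Lambda^{\alpha t}(1+d/\Lambda^t)^\alpha .$$

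The state $u$ is ready. By Lemma 5.2(b), the mean of $(1+\mathrm{size}/\Lambda^t)^\alpha$ over escaping runs is bounded by a constant. The same lemma shows that the terms with $d>d^*$ add up to at most

$$e^2\exp\bigl(-d^*/(2\Lambda^t)\bigr)\,e_t(u)\le2^{-k^*}e_t(u).$$

The total error at tick $k$ is thus $O(\Gamma^t\Lambda^{\alpha t})\,2^{-k}e_t(u)$. By Lemma 4.2, we track $1/e_t(u)$ with lag $c_2\Gamma^t\Lambda^{\alpha t}$. For $u\notin F_t$, we make this tracker output zero at every tick.

*Hops.* A nonzero value of $h_t(u,b;d)$ has $d\ge\Lambda^t$. So (6) tracks it with lag $c_3\Gamma^t(d+1)^\alpha$, where $c_3\geq 1$.

*Sequences of hops.* We show by induction on $d$ that $Y_t(u,b;d)$ has lag $8^3c_3\Gamma^t(d+1)^\alpha$. This is clear for $d=0$. For $d\ge1$, both $d_1+1$ and $d_3+1$ in (7) are at most $\frac34(d+1)$. By the choice of $\alpha$, all three factors in (7) have lag at most $c_3\Gamma^t(d+1)^\alpha$. Two multiplications and one sum increase the lag by a factor of at most $8^3$.

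*The next phase.* Equation (8) costs a further factor $8^2$. Taking $\Gamma=8^5c_3$ completes the induction.

Since $d^*$ is polynomial in $N$, there are polynomially many trackers, each with polynomially many terms. Each tracked quantity is a sum of at most $2^{\mathrm{poly}(N)}$ products of polynomially many transition probabilities and reciprocals $1/e_t(u)$. So it has the range required in Section 2.3. The wiring and the bounds on the lags depend only on indices of $O(\log N)$ bits, and the circuit is logspace-uniform. □

**Theorem 5.5.** *In a Markov chain with rational transition probabilities written in binary, the probability of ever reaching one given state from another can be approximated in $\mathrm{AC}^1$.*

*Proof.* Make the target absorbing and call it $\top$. Use reachability to merge all states that cannot reach it into $\bot$. Unless the answer is now trivial, the initial state $s_0$ is transient. Since $K_T=\{\top,\bot\}$, the answer is

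$$A_T(s_0,\top)=\sum_dA_T(s_0,\top;d).$$

We have $W_T<1$. So Lemma 5.1 applies with $B$ the set of all transient states, and gives

$$\mathrm E\bigl[\exp(\mathrm{size}/\Lambda^T)\mid\text{the run ends at }\top\bigr]\le e .$$

As for the escape probabilities in Lemma 5.4, Lemma 4.2(b) tracks the sum with lag $O(\Gamma^T\Lambda^{\alpha T})$. Thus $k^*=\tau_T+\log_2(1/\varepsilon)+O(1)=O(\log N)$ ticks suffice. □

### 5.5 Policy Evaluation

**Theorem 5.6.** *For nonnegative rewards and an infinite horizon, with or without discounting, the performance of a stationary policy can be approximated in $\mathrm{AC}^1$.*

*Proof.* Put $Q=\gamma P$. Keep only those states that are reachable from $s_0$ and can reach a positive reward. If none remain, the performance is zero. Otherwise, send the missing probability in each row of $Q$ to a new absorbing state.

If some remaining state cannot reach this new state, it leads to a closed class that contains a positive reward. The performance is then infinite. All these tests are reachability tests.

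In the remaining case, the performance is $\sum_vr(v)p(v)/q(v)$. Here $p(v)$ is the probability of ever visiting $v$, and $q(v)>0$ is the probability of never returning to $v$ after starting there. Both are probabilities of the kind in Theorem 5.5; for $q(v)$, start from a copy of $v$ and make $v$ absorbing. Approximate them all in parallel, and form the sum. □

For a finite horizon written in binary, we replace the deadline by a random one. This is safe because the performance cannot grow abruptly.

**Lemma 5.7.** *Let $Q$ be an $n\times n$ substochastic matrix, let $r\ge0$, and put $V_t=\sum_{j<t}Q^jr$. For $t'\ge t\ge32n$, we have entrywise*

$$V_t\le V_{t'}\le\exp\bigl(18n^3(t'-t)/t\bigr)\,V_t .$$

*Proof.* For $\mu>0$, put

$$U_\mu=((1+\mu)I-Q)^{-1}r=\sum_{j\ge0}(1+\mu)^{-j-1}Q^jr .$$

By the all-minors matrix-tree theorem [Chaiken 1982], each entry of this inverse is a ratio of polynomials in $\mu$ with nonnegative coefficients, and the denominator has degree $n$. Hence $U_{\mu'}\le(\mu/\mu')^nU_\mu$ whenever $\mu'\le\mu$.

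Let $t\ge16n$ and $\mu=16n/t$. The terms of $U_\mu$ with $j\ge t$ add up to at most

$$(1-\mu/4)^t\,U_{\mu/2}\le e^{-4n}2^n\,U_\mu\le U_\mu/2 .$$

So $U_\mu\le2V_t$. It follows that

$$V_{2t}\le e^2U_{1/t}\le2e^2(16n)^nV_t\le e^{6n^2}V_t .$$

For $t\ge n$, all the vectors $V_t$ have the same support. Let $\rho_t$ be the least $\rho\ge1$ with $V_{t+1}\le\rho V_t$. Since $V_{t+2}=r+QV_{t+1}\le\rho_tV_{t+1}$, the sequence $\rho_t$ is nonincreasing. Summing over the support, we get for $t\ge16n$

$$t\ln\rho_{2t}\le\sum_{j=t}^{2t-1}\ln\rho_j\le\sum_s\ln\frac{V_{2t}(s)}{V_t(s)}\le6n^3 .$$

Thus $\ln\rho_t\le18n^3/t$ for $t\ge32n$, and the lemma follows. □

**Theorem 5.8.** *For nonnegative rewards and a finite horizon written in binary, the performance of a stationary policy can be approximated in $\mathrm{AC}^1$.*

*Proof.* Let $Q=\gamma P$, $C=18n^3$ and $k=\lceil32C^2/\varepsilon^3\rceil$, where $\varepsilon<1$. If $H<k$, use Theorem 4.3.

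Otherwise, run the process together with an independent clock that has $k$ stages. After each step, the current stage ends with probability $k/H$. The process stops when the last stage ends. The stopping time $\zeta$ has mean $H$ and variance at most $H^2/k$. The combined process has $nk$ states, and its total expected reward is $\mathrm E\,V_\zeta(s_0)$. Theorem 5.6 approximates this quantity. We show that it is close to $V_H(s_0)$.

Put $\delta=\varepsilon/(4C)$. By Chebyshev's inequality, $\zeta\ge(1-\delta)H$ with probability at least $1-\varepsilon/2$. Lemma 5.7 then gives

$$\mathrm E\,V_\zeta\ge(1-\varepsilon/2)\,e^{-2C\delta}\,V_H\ge(1-\varepsilon)V_H .$$

For the upper bound, put $Z=C(\zeta-H)/H$. Then $\mathrm EZ^2\le C^2/k$. The moment generating function of a geometric variable gives

$$\mathrm E\,e^{2Z}\le e^{-2C}(1-2C/k)^{-k}\le e^{4C^2/k}\le e .$$

By Lemma 5.7 and the Cauchy–Schwarz inequality,

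$$\mathrm E\,V_\zeta\le\mathrm E\,e^{\max(Z,0)}\,V_H\le\bigl(1+\mathrm E[|Z|e^Z]\bigr)V_H\le\bigl(1+2C/\sqrt k\bigr)V_H\le(1+\varepsilon)V_H .$$

Dividing $\varepsilon$ by a constant at the outset completes the proof. □

## 6. SOME SPECIAL CASES

The configurations of a probabilistic logspace machine form a Markov chain of polynomial size. So Theorem 5.5 has the following consequence.

**Theorem 6.1.** $\mathrm{BP}_\infty\mathrm{L}\subseteq\mathrm{AC}^1$.

This includes bounded-error logspace computation with postselection, since a discarded run can be restarted.

**Corollary 6.2.** *The following can be approximated in $\mathrm{AC}^1$.*

(a) *Any #L function.*

(b) *Each stationary probability and expected hitting time of an irreducible Markov chain with rational transition probabilities.*

(c) *The total weight of the spanning arborescences with a given root, in a directed graph with nonnegative rational weights. This includes the number of spanning trees of an undirected graph.*

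(d) *The best performance of a stationary policy for an unobservable process with nonnegative rewards, at any horizon.*

*Proof.* A #L function is an entry of a product of nonnegative matrices, so (a) follows from the proof of Theorem 4.3.

Expected hitting and return times are performances with reward 1 per step. A stationary probability is the reciprocal of an expected return time. This gives (b).

For (c), direct the arborescences toward the root. The answer is zero unless every vertex can reach the root. Otherwise, let $v_1,\dots,v_n$ be the other vertices, and let $Q$ be the random walk restricted to them. By the matrix-tree theorem, the answer is $\det(I-Q)$ times the product of their weighted out-degrees. By Cramer's rule,

$$\det(I-Q)=\prod_i\Pr\bigl[\text{the walk from }v_i\text{ leaves }\{v_i,\dots,v_n\}\text{ before returning to }v_i\bigr].$$

Approximate each factor with relative error $\varepsilon/(4n)$, and multiply.

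For (d), a stationary policy for an unobservable process is a single action. Evaluate all actions in parallel and take the maximum. □

Lovász [1985] gave the first NC algorithm for minimum-cost arborescences. When the costs are nonnegative integers written in unary, part (c) finds the minimum cost in depth $O(\log N)$. Give an edge of cost $c$ the weight $w^{-c}$, where $w$ is a power of two exceeding $8(n+1)^n$. The minimum cost can be read from a constant-factor estimate of the total weight.

### 6.1 Limits

Any approximation of the performance decides reachability. So an algorithm of depth $o(\log N)$ would also improve the best known bound for NL. Depth $\Omega(\log N/\log\log N)$ is necessary unconditionally, because parity reduces to reachability [Håstad 1986].

The restrictions on the rewards and the precision cannot be dropped without placing all of PL in $\mathrm{AC}^1$.

**Proposition 6.3.** *Approximating the short-horizon performance of a stationary policy is PL-hard if negative rewards are allowed. It is also PL-hard for nonnegative rewards if $\varepsilon$ is written in binary.*

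*Proof.* Deciding whether the performance is positive is PL-hard for unrestricted rewards [Mundhenk et al. 2000, Lemma 4.3]. An approximation with relative error less than 1 reveals the sign.

For the second statement, add a sink so that the process never stops. Then add a constant to all rewards to make them nonnegative. This shifts the performance by a known amount. The performance is an integer multiple of a known rational with polynomially many bits, so polynomially many bits of precision determine it exactly. □

## 7. DISCUSSION AND OPEN QUESTIONS

With nonnegative rewards, the leading digits of the performance of a stationary policy can be found within the best known parallel time for deciding whether it is zero. Neither rare events nor long horizons increase that bound.

Our results have limits. They concern depth, and the polynomial bounding the size of our circuits has large degree. They do not improve the $O(\log^2N)$ bound on space. Apart from Corollary 6.2(d), they concern evaluating a policy rather than finding one.

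Two questions seem most important. The first is whether approximate evaluation can be done in logarithmic space with an NL oracle. That would give $\mathrm{BP}_\infty\mathrm{L}=\mathrm{NL}$. The second is whether PL itself is contained in $\mathrm{AC}^1$. Our trackers gain one bit per tick, and exact evaluation needs polynomially many bits, so a positive answer would need a different method.
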